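\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[a4paper, margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\CMSCU}{\texttt{CMS-CU}}
\newcommand{\LBCU}{\texttt{CU-LB}}
\newcommand{\UBCU}{\texttt{CU-UB}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Flb}[1]{F^{\mathrm{lb},#1}}
\newcommand{\Fub}[1]{F^{\mathrm{ub},#1}}
\newcommand{\Ylb}{Y^{\mathrm{lb},g}}
\newcommand{\Yub}{Y^{\mathrm{ub},g}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\gap}{gap}

\title{Count-Min Sketch with Conservative Updates:\\ A Short Proof of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Count-Min Sketch with Conservative Updates (\CMSCU) approximates item counts in a stream using $m$ counters, $d$ of which are selected at each arrival. For uniformly random selections, Ben Mazziane and Marfoq bounded its average estimation error by the errors of two variants whose counters never differ by more than $g$. We give a short, self-contained proof of all parts of their theorem. Specifically,
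\begin{enumerate}
\item Each variant is a conservative update followed by a clipping of the counters, which makes the comparison between the sketches immediate.
\item A single recursion computes either bound for a stream of length $T$ in $\mathcal{O}\big((T+g)m\binom{m+g-d}{g}\big)$ operations.
\item The asymptotic bounds follow from the law of large numbers for i.i.d.\ variables and one explicit sequence of selections. They hold almost surely and with strict inequalities, and no ergodic theory of Markov chains is needed.
\end{enumerate}
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A data stream often contains too many different items for each to have its own counter. Count-Min Sketch~\cite{CM05} lets items share a table of $m$ counters. An item is hashed to $d$ of them, each arrival increments these $d$ counters, and the smallest of them estimates the item's count. Under the \emph{conservative update} rule~\cite{EV02}, an arrival increments only those selected counters that hold the smallest value. The resulting sketch, \CMSCU, is at least as accurate. It is also harder to analyze, because whether a counter moves now depends on the other counters.

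Section~\ref{ss:previous} recalls the theorem that is the subject of this paper, and Section~\ref{ss:contributions} explains how we simplify its proof.

\subsection{Previous results}
\label{ss:previous}

Bianchi et al.~\cite{BDLS12} studied \CMSCU\ when every arrival selects $d$ counters uniformly at random, a regime that their experiments identify as the worst case. For this regime, Ben Mazziane and Marfoq~\cite{BM24} introduced two sketches, \LBCU\ and \UBCU, in which the difference between the largest and the smallest counter is capped at $g$. Their main theorem~\cite[Th.~6.1]{BM24} says that the expected errors of these sketches tighten strictly with $g$ until they meet the expected error of \CMSCU, that they can be computed efficiently, and that their long-run rates enclose the average error of \CMSCU\ with probability tending to one.

Theirs is the only proof we know of. It compares caps $g$ and $g+1$ through a domination lemma and a separate case analysis for each variant. It then writes out the transitions of two Markov chains, computes for each transition the conditional probability that the error grows, and argues that the chains are ergodic. Finally, it applies the ergodic theorem to chains of triples, made of an error increment and two consecutive states.

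\subsection{Contributions}
\label{ss:contributions}

We prove the whole theorem, restated as Theorem~\ref{th:main}, starting from one observation. If $y$ is the result of an ordinary conservative update, then \LBCU\ and \UBCU\ replace each entry $y_u$ by
\[
\min\{y_u,\ \min y+g\}\qquad\text{and}\qquad \max\{y_u,\ \max y-g\},
\]
respectively. These expressions are monotone in $y$ and in $g$, which removes the domination lemma and the case analyses built on it. They also commute with adding a constant to all counters. As a result, the expected error satisfies a recursion involving no conditional error probabilities, and the counters are squeezed between sums of i.i.d.\ variables. Irreducibility, aperiodicity, stationary distributions and the chains of triples are no longer needed.

Our proof also supplies a step that we did not find in~\cite{BM24}. Convergence of the two capped errors gives the asymptotic statement for every slightly enlarged interval. It does not by itself give the stated interval, since the true error could approach an endpoint from outside. Lemma~\ref{lem:word} excludes this. For completeness, we also give a brief proof of the companion theorem of~\cite{BM24} on the case $d=m-1$.

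Section~\ref{sec:problem} fixes the notation, and Section~\ref{sec:related} credits the ideas we borrow. Section~\ref{sec:exact} treats $d=m-1$. Section~\ref{sec:bounds}, which does not depend on it, proves the main theorem, and Section~\ref{sec:conclusion} concludes. The appendices contain the deferred proofs.

\section{Notation and Problem Formulation}
\label{sec:problem}

Fix integers $1\le d<m$.\footnote{The restriction $d<m$ is implicit in~\cite{BM24}. If $d=m$ and $g\ge1$, every counter of all three sketches equals $t$ at time $t$. Then Properties~\ref{p:exact}, \ref{p:time} and~\ref{p:limit} of Theorem~\ref{th:main} are trivial, and the inequalities of Property~\ref{p:strict} become equalities.} A \emph{selection} is a $d$-element subset of $\{1,\dots,m\}$. For $x\in\mathbb{Z}^m$, let $\min x$ and $\max x$ be its extreme entries, and let $\gap(x)=\max x-\min x$. Inequalities between vectors are entrywise. A scalar added to or compared with a vector stands for a constant vector.

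The conservative update with selection $S$ is the map $F_S:\mathbb{Z}^m\to\mathbb{Z}^m$ given by
\begin{equation}\label{e:cu}
F_S(x)_u=\begin{cases}\max\{x_u,\ 1+\min_{j\in S}x_j\}, & u\in S,\\ x_u, & u\notin S.\end{cases}
\end{equation}
It raises $\max x$ only when all $d$ selected counters are maximal, and then it increments all of them. Hence, if the maximum is attained at least $d$ times in $x$, the same is true in $F_S(x)$.

A \emph{word} is a finite sequence $\sigma=S_1\cdots S_t$ of selections, and we put $F_\sigma=F_{S_t}\circ\dots\circ F_{S_1}$. The word $S^t$ consists of $t$ copies of $S$. If $S_1,S_2,\dots$ are the selections made by the stream, the counters of \CMSCU\ at time $t$ are $Y(t)=F_{S_1\cdots S_t}(\zero)$. An item that is absent from the stream and is hashed to the selection $Q$ has \emph{estimation error}
\[
e^*(t)=\min_{u\in Q}Y_u(t),
\]
and $e^*(t)/t$ is the \emph{average estimation error}. We work in the model of~\cite{BM24}, which describes distinct items under ideal hashing.

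\begin{assumption}[Uniform counters selection]\label{as:uniform}
The selections $Q,S_1,S_2,\dots$ are independent and uniformly distributed.
\end{assumption}

A map $\Phi:\mathbb{Z}^m\to\mathbb{Z}^m$ is \emph{topical} if $x\le x'$ implies $\Phi(x)\le\Phi(x')$, and $\Phi(x+a)=\Phi(x)+a$ for every integer $a$. By~\eqref{e:cu}, $F_S$ is topical. Compositions of topical maps are topical. Applying a topical map to $\min x\le x\le\max x$ gives
\begin{equation}\label{e:restart}
\Phi(\zero)+\min x\ \le\ \Phi(x)\ \le\ \Phi(\zero)+\max x .
\end{equation}

\section{Related Work}
\label{sec:related}

The two capped sketches and both theorems below are due to Ben Mazziane and Marfoq~\cite{BM24}. From their proofs we keep the idea of running all sketches on the same selections, the finite state space and the grouping of selections behind the complexity bound, and the birth and death chain for $d=m-1$.

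Formula~\eqref{e:cu} is a standard way to write the rule of Estan and Varghese~\cite{EV02}. Fusy and Kucherov~\cite[proof of Lemma~8]{FK23} observed and used the monotonicity of the uncapped process in its initial counters.

Topical maps were introduced by Gunawardena and Keane~\cite{GK95}, and~\eqref{e:restart} is a standard tool in their study. Vincent~\cite{V97} proved a law of large numbers for the extreme coordinates of their random compositions; see Merlet~\cite{M05} for an overview. The convergence in Lemma~\ref{lem:rate} is a special case of Vincent's theorem, which we prove directly because the bounded gap makes it elementary. Finally, deriving a strict inequality between growth rates from a pattern that occurs with positive frequency is a familiar strategy, used for instance by van den Berg and Kesten~\cite{BK93} in first-passage percolation. Our proofs do not rely on any result cited in this section.

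\section{Exact Computation}
\label{sec:exact}

When $d=m-1$, the counter values are determined by the time and the gap $G(t)=\gap(Y(t))$. This yields \cite[Th.~5.1]{BM24}, with a bound on the gap that is valid at every time.

\begin{theorem}\label{th:particular}
Let $d=m-1$ and let Assumption~\ref{as:uniform} hold.
\begin{enumerate}
\item Almost surely, $e^*(T)/T$ and $\sum_u Y_u(T)/(mT)$ tend to $1/2$ as $T\to\infty$.
\item If $m\ge3$, then $\Pr(G(T)>1)\le \frac{m}{(m-1)(m-2)}$ for every $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch proof]
Each step raises exactly one of $\min Y$ and $\max Y$, so every counter is within $G(T)/2$ of $T/2$. The gap is a reflected random walk, which drifts towards $0$ when $m\ge3$. Appendix~\ref{app:particular} gives the full proof.
\end{proof}

\section{Lower and Upper Bounds}
\label{sec:bounds}

Fix an integer $g\ge0$. Call a step from counters $x$ with selection $S$ \emph{critical} if $\gap(x)=g$ and $x_u=\max x$ for all $u\in S$. The two sketches of~\cite[Algs.~1 and~2]{BM24} start from $\zero$ and apply $F_S$ at every step that is not critical. At a critical step,
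\begin{enumerate}
\item \LBCU\ leaves $x$ unchanged;
\item \UBCU\ applies $F_S$, and sets every counter that was equal to $\min x$ to $\min x+1$.
\end{enumerate}
We run both on the selections $S_1,S_2,\dots$ and denote their counters by $\Ylb(t)$ and $\Yub(t)$. Their expected average errors are
\[
\ell_g(T)=\frac1T\,\E{\min_{u\in Q}\Ylb_u(T)},\qquad U_g(T)=\frac1T\,\E{\min_{u\in Q}\Yub_u(T)}.
\]
As in~\cite{BM24}, running times count each arithmetic operation as one step.

\begin{theorem}[{\cite[Th.~6.1]{BM24}}]\label{th:main}
Let Assumption~\ref{as:uniform} hold, and let $g\ge0$ and $T\ge1$ be integers.
\begin{enumerate}
\item\label{p:exact} If $g\ge T$, both bounds are exact: $\ell_g(T)=\E{e^*(T)/T}=U_g(T)$.
\item\label{p:strict} If $g<T$, raising the cap improves both: $\ell_g(T)<\ell_{g+1}(T)$ and $U_{g+1}(T)<U_g(T)$.
\item\label{p:time} Both $\ell_g(T)$ and $U_g(T)$ can be computed in time $\mathcal{O}\big((T+g)m\binom{m+g-d}{g}\big)$.
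\item\label{p:limit} The limits $\ell_g(\infty)=\lim_{T\to\infty}\ell_g(T)$ and $U_g(\infty)=\lim_{T\to\infty}U_g(T)$ exist, and
\[
\lim_{T\to\infty}\Pr\big(\ell_g(\infty)\le e^*(T)/T\le U_g(\infty)\big)=1 .
\]
\end{enumerate}
\end{theorem}

For any $x\in\mathbb{Z}^m$, put $y=F_S(x)$ and define the \emph{clipped updates}
\begin{equation}\label{e:clip}
\Flb{g}_S(x)_u=\min\{y_u,\ \min y+g\},\qquad \Fub{g}_S(x)_u=\max\{y_u,\ \max y-g\}.
\end{equation}
We extend them to words by composition. The next lemma is checked in Appendix~\ref{app:clip}.

\begin{lemma}\label{lem:clip}
For every $t$, we have $\Ylb(t)=\Flb{g}_{S_1\cdots S_t}(\zero)$ and $\Yub(t)=\Fub{g}_{S_1\cdots S_t}(\zero)$.
\end{lemma}

By inspection of~\eqref{e:clip}, the clipped updates are topical and their values have gap at most $g$. Moreover, for every word $\sigma$,
\begin{equation}\label{e:order}
\Flb{g}_\sigma\ \le\ \Flb{g+1}_\sigma\ \le\ F_\sigma\ \le\ \Fub{g+1}_\sigma\ \le\ \Fub{g}_\sigma\qquad\text{on }\mathbb{Z}^m.
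\end{equation}
Indeed, this is clear for a single selection, and inequalities between monotone maps are preserved by composition.

\begin{proof}[Proof of Properties~\ref{p:exact} and~\ref{p:strict}]
Before step $t$, the gap is at most $t-1$. So if $g\ge T$, none of the first $T$ steps is critical and the three sketches agree. This is Property~\ref{p:exact}.

Let $g<T$. By~\eqref{e:order}, the errors are weakly ordered as required for every outcome of $(Q,S_1,\dots,S_T)$. All outcomes have positive probability, so it suffices to find one strict outcome for each inequality. On the word $S^T$, the counters of \LBCU\ in $S$ end at $g$, and the counters of \UBCU\ outside $S$ end at its minimum $T-g$. With cap $g+1$, these values are $g+1$ and $T-g-1$. Take $Q=S$ for the first inequality and any $Q\ne S$ for the second.
\end{proof}

\begin{proof}[Proof of Property~\ref{p:time}]
Let $\Phi$ be $\Flb{g}$ or $\Fub{g}$, and put $V_t(x)=\E{\min_{u\in Q}\Phi_{S_1\cdots S_t}(x)_u}$. We need $V_T(\zero)/T$. The function $V_t$ is symmetric in the counters, and $V_t(x+a)=V_t(x)+a$. Conditioning on the first selection gives
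\begin{equation}\label{e:recursion}
V_{t+1}(x)=\E{\min z+V_t(z-\min z)},\qquad z=\Phi_{S_1}(x).
\end{equation}

Let $\Omega$ be the set of vectors, up to permutation, whose minimum is $0$ and whose maximum is at most $g$ and attained at least $d$ times. It contains $\zero$. Recursion~\eqref{e:recursion} stays in $\Omega$, because $F_S$ keeps at least $d$ maximal counters and clipping applies one nondecreasing function to all entries. A sorted element of $\Omega$ has the form $0=x_1\le x_2\le\dots\le x_{m-d+1}=\dots=x_m\le g$. It is thus a multiset of $m-d$ values from $\{0,\dots,g\}$, and $|\Omega|=\binom{m+g-d}{g}$.

Store $x\in\Omega$ as its histogram $(k_0,\dots,k_g)$, where $k_v$ counts the entries equal to $v$, and put $s_v=\sum_{j\ge v}k_j$. Summing the probabilities that $\min_{u\in Q}x_u\ge v$ gives $V_0(x)=\sum_{v=1}^g\binom{s_v}{d}/\binom md$. The smallest selected value is $v$, and is held by exactly $c\ge 1$ selected counters, with probability
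\[
\binom{k_v}{c}\binom{s_{v+1}}{d-c}\Big/\binom md .
\]
The histogram of $z$ is then found in time $\mathcal{O}(g+1)$, by moving $c$ counters from $v$ to $v+1$ and clipping. Since $1\le c\le k_v$, there are at most $m$ possible pairs $(v,c)$, so~\eqref{e:recursion} is a sum of at most $m$ terms.

Explore the states reachable from $\zero$, and tabulate $V_0$ and these terms once. Binomial coefficients come from a table of $0!,\dots,m!$, and histograms are indexed in a trie of depth $g+1$ with $m+1$ pointers per node. This takes time $\mathcal{O}((g+1)m|\Omega|)$. Each of the $T$ rounds of~\eqref{e:recursion} then takes time $\mathcal{O}(m|\Omega|)$.
\end{proof}

Property~\ref{p:limit} uses two consequences of~\eqref{e:restart}, both proved in Appendix~\ref{app:limit}. The first says that each capped sketch has a growth rate. The second says that one fixed word separates the three sketches in every counter.

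\begin{lemma}\label{lem:rate}
The limits $\ell_g(\infty)$ and $U_g(\infty)$ exist. Almost surely, $\Ylb_u(T)/T\to\ell_g(\infty)$ and $\Yub_u(T)/T\to U_g(\infty)$ for every counter $u$.
\end{lemma}

\begin{lemma}\label{lem:word}
There is a word $w$ such that $\Flb{g}_w(x)+1\le F_w(x)\le\Fub{g}_w(x)-1$ whenever $\gap(x)\le g$.
\end{lemma}

\begin{proof}[Proof of Property~\ref{p:limit}]
Let $n$ be the length of $w$. Cut $S_1\cdots S_T$ into consecutive blocks of length $n$, the last one possibly shorter, and let $K(T)$ be the number of blocks equal to $w$. We claim that
\begin{equation}\label{e:separation}
\Ylb(T)+K(T)\ \le\ Y(T)\ \le\ \Yub(T)-K(T).
\end{equation}
Suppose that, before a block $\sigma$, the counters $x$ of \LBCU\ and $x'$ of \CMSCU\ satisfy $x'\ge x+K$. Then
\[
F_\sigma(x')\ \ge\ F_\sigma(x)+K\ \ge\ \Flb{g}_\sigma(x)+K
\]
by topicality and~\eqref{e:order}. If $\sigma=w$, Lemma~\ref{lem:word} adds $1$ to the right-hand side. Induction over the blocks gives the left inequality in~\eqref{e:separation}. The right one follows in the same way, starting from $x'\le x-K$ with $x$ the counters of \UBCU.

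By the strong law of large numbers, $K(T)/T\to\varepsilon:=\frac1n\binom md^{-n}>0$ almost surely. Dividing~\eqref{e:separation} by $T$ and using Lemma~\ref{lem:rate}, we obtain, almost surely,
\[
\ell_g(\infty)+\varepsilon\ \le\ \liminf_{T\to\infty}\frac{e^*(T)}{T}\ \le\ \limsup_{T\to\infty}\frac{e^*(T)}{T}\ \le\ U_g(\infty)-\varepsilon .
\]
Thus, almost surely, $\ell_g(\infty)<e^*(T)/T<U_g(\infty)$ for all large $T$. This implies Property~\ref{p:limit}.
\end{proof}

\paragraph*{Accuracy at a finite horizon}
The proof of Lemma~\ref{lem:rate} also shows that $|\ell_g(T)-\ell_g(\infty)|\le g/T$ and $|U_g(T)-U_g(\infty)|\le g/T$. Recursion~\eqref{e:recursion} therefore gives the two limits to any prescribed precision, without solving for a stationary distribution.

\section{Conclusion}
\label{sec:conclusion}

Written as clipped conservative updates, \LBCU\ and \UBCU\ are monotone and commute with adding constants. These two facts reduce the theorem of Ben Mazziane and Marfoq to a first-step recursion, two explicit words and the classical law of large numbers. We have not addressed their conjecture that streams of distinct items maximize the expected error. It would also be useful to know how fast $U_g(\infty)-\ell_g(\infty)$ decreases with $g$.

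\begin{thebibliography}{9}

\bibitem{BM24}
Y.~Ben Mazziane and O.~Marfoq.
Count-Min Sketch with conservative updates: worst-case analysis.
arXiv:2405.12034, 2024.

\bibitem{BK93}
J.~van den Berg and H.~Kesten.
Inequalities for the time constant in first-passage percolation.
\emph{Annals of Applied Probability}, 3(1):56--80, 1993.

\bibitem{BDLS12}
G.~Bianchi, K.~Duffy, D.~Leith, and V.~Shneer.
Modeling conservative updates in multi-hash approximate count sketches.
In \emph{24th International Teletraffic Congress}, 2012.

\bibitem{CM05}
G.~Cormode and S.~Muthukrishnan.
An improved data stream summary: the count-min sketch and its applications.
\emph{Journal of Algorithms}, 55(1):58--75, 2005.

\bibitem{EV02}
C.~Estan and G.~Varghese.
New directions in traffic measurement and accounting.
In \emph{ACM SIGCOMM}, 2002.

\bibitem{FK23}
\'E.~Fusy and G.~Kucherov.
Phase transition in count approximation by Count-Min sketch with conservative updates.
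In \emph{CIAC}, 2023. Lemma numbering as in arXiv:2203.15496.

\bibitem{GK95}
J.~Gunawardena and M.~Keane.
On the existence of cycle times for some nonexpansive maps.
Technical report, Hewlett-Packard Laboratories, 1995.

\bibitem{M05}
G.~Merlet.
Limit theorems for iterated random topical operators.
arXiv:math/0503634, 2005.

\bibitem{V97}
J.-M.~Vincent.
Some ergodic results on stochastic iterative discrete events systems.
\emph{Discrete Event Dynamic Systems}, 7:209--232, 1997.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:particular}}
\label{app:particular}

At all times, at least $d=m-1$ counters are maximal. If the gap is $0$, the next step raises the maximum by one and keeps the minimum. Otherwise there is a unique lowest counter. With probability $(m-1)/m$ it is selected, and it alone is incremented. With probability $1/m$, all the other counters are incremented. In every case $\min Y+\max Y$ grows by exactly one, so it equals $T$ at time $T$, and
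\begin{equation}\label{e:half}
|Y_u(T)-T/2|\le G(T)/2\qquad\text{for every }u.
\end{equation}

The gap moves from $0$ to $1$. From $j\ge1$, it moves up with probability $1/m$ and down otherwise. The measure given by $\mu_0=1$ and $\mu_j=m/(m-1)^j$ for $j\ge1$ satisfies detailed balance, so it is invariant. The law of $G(0)$ is at most $\mu$ pointwise, hence so is the law of every $G(T)$. For $m\ge3$, summing gives
\[
\Pr(G(T)\ge j)\le\frac{m}{(m-2)(m-1)^{j-1}}\qquad(j\ge1).
\]
The case $j=2$ is the second claim. The Borel--Cantelli lemma gives $G(T)/T\to0$ almost surely, and~\eqref{e:half} yields the first claim. For $m=2$ we have $d=1$, so each counter is a sum of i.i.d.\ Bernoulli$(1/2)$ variables, and the first claim is the strong law of large numbers. \qed

\section{Proof of Lemma~\ref{lem:clip}}
\label{app:clip}

The vector $\zero$ and all clipped vectors have gap at most $g$. It therefore suffices to check one step from a vector $x$ with $\gap(x)\le g$. Let $y=F_S(x)$.

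The gap grows by at most one, and only if all selected counters are maximal. So at a step that is not critical, $\gap(y)\le g$ and both clippings return $y$.

At a critical step, $y$ is $x$ with the counters in $S$ incremented. As $d<m$ and $S$ consists of maximal counters, some minimal counter lies outside $S$. Hence $\min y+g=\max x$ and $\max y-g=\min x+1$. The first clipping thus restores $x$, and the second lifts the remaining minimal counters to $\min x+1$. These are the rules of \LBCU\ and \UBCU. \qed

\section{Proof of Lemmas~\ref{lem:rate} and~\ref{lem:word}}
\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
Let $\Phi$ be $\Flb{g}$ or $\Fub{g}$, and let $X(t)=\Phi_{S_1\cdots S_t}(\zero)$. Fix $n\ge1$, cut the stream into blocks $\sigma_1,\sigma_2,\dots$ of length $n$, and put $Z_i=\min\Phi_{\sigma_i}(\zero)$. These variables are i.i.d.\ and bounded; let $a_n$ be their mean. Since $Z_i\le\Phi_{\sigma_i}(\zero)\le Z_i+g$, repeated use of~\eqref{e:restart} gives
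\[
Z_1+\dots+Z_j\ \le\ X(jn)\ \le\ Z_1+\dots+Z_j+jg .
\]
Each counter grows by $0$ or $1$ per step. By the strong law of large numbers, almost surely, for all $n$ and $u$, every limit point of the bounded sequence $X_u(T)/T$ lies in
\[
I_n=\big[a_n/n,\ (a_n+g)/n\big].
\]
These deterministic intervals therefore have a common point $\lambda$. It is unique because their lengths $g/n$ tend to $0$. Hence $X_u(T)/T\to\lambda$ almost surely. Finally, $\frac1n\E{\min_{u\in Q}X_u(n)}$ also lies in $I_n$, so it is within $g/n$ of $\lambda$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:word}]
Let $q=m-d+1\ge2$ and $N=(q+1)g+1$. Take the word made of the $q$ runs
\[
w=A_d^N\,A_{d+1}^N\cdots A_m^N,\qquad A_j=\{1,\dots,d-1\}\cup\{j\}.
\]
Starting from $\zero$ without clipping, the first run brings counters $1,\dots,d$ to $N$. Each later run brings its new counter from $0$ to $N$ and moves no other. So every entry of $F_w(\zero)$ equals $N$, and~\eqref{e:restart} gives
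\[
\min x+N\le F_w(x)\le\max x+N .
\]
For a single run we have $\Flb{g}_{S^N}(\zero)\le g$ and $\Fub{g}_{S^N}(\zero)\ge N-g$, because both vectors have gap at most $g$, the first is $0$ outside $S$, and the second is $N$ on $S$. Apply~\eqref{e:restart} to each of the $q$ runs and use $\gap(x)\le g$:
\begin{align*}
\Flb{g}_w(x)&\le\max x+qg\le\min x+N-1\le F_w(x)-1,\\
\Fub{g}_w(x)&\ge\min x+q(N-g)\ge\max x+(q-1)N+1\ge F_w(x)+1.\qedhere
\end{align*}
\end{proof}

\end{document}
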